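# How Reliable Can Contention Resolution Be without Collision Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes arrive over time at a multiple-access channel, each holding one message. A message is delivered when its node is the only sender in an unjammed slot. Without collision detection, nodes learn only which slots delivered a message. Chen, Jiang and Zheng [PODC '21] found the trade-off between throughput and jamming in this model for algorithms with polynomially small failure probability. We ask how small the failure probability can be.

Let an adversary who hears the channel inject $t/f$ nodes and jam $t/g$ slots, and say that the algorithm fails if the system is occupied for $t$ slots. For slowly growing $f$ and $\log g$ above an absolute constant, the best failure probability that can be guaranteed for all large $t$ is $\exp(-\Theta(f\log^2 g))$. At constant throughput it is therefore $t^{-\Theta(\log t)}$ when there is no jamming at all.

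If nodes can read the time modulo $K$ and $\delta t$ slots are jammed, the answer is a staircase. Put $k=\lfloor K/(\lfloor\delta K\rfloor+1)\rfloor$, and suppose that $k\ge2$ and $\delta K$ is not an integer. For $f=C\log^2t$ with $C$ large, the best failure probability is $\exp(-t^{1-1/k})$, up to a polylogarithmic factor in the exponent. The same holds for a full global clock with $k=\lfloor1/\delta\rfloor$, if $\delta<1/2$ and $1/\delta$ is not an integer.

## 1 Introduction

In *contention resolution*, identical nodes share a channel on which time is divided into slots. Each node arrives with one message, and in each slot it either sends or stays idle. A slot is a *success* if it has exactly one sender and is not *jammed*. The sender then leaves. We study channels without collision detection: every node present hears a success, but silence, collisions and jamming all sound the same.

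Bender, Kopelowitz, Kuszmaul and Pettie [3] showed that this feedback suffices for constant throughput with high probability, but not if a constant fraction of the slots is jammed. Chen, Jiang and Zheng [6] determined the trade-off between these extremes. If each arrival may cost $f$ slots and each jammed slot may cost $g$ slots, then over $t$ slots the optimum is $f=\Theta(\log t/\log^2g)$.

Both papers fix the failure probability to be polynomially small. The arguments of [6] also use the absence of a clock in two ways. The algorithm must work to agree on which slots are even, and the lower bound needs a node's initial behavior to be independent of its arrival time. This suggests a question. *For given throughput and jamming, what is the smallest possible failure probability, and how does it depend on what the nodes know about the time?*

**Main contribution.** Without a clock, we determine the exponent of the failure probability up to a constant factor. With a periodic or global clock, we determine it up to a polylogarithmic factor, at inverse-polylogarithmic throughput and away from isolated jamming rates. The power of $t$ in the exponent then takes only the values $0,\frac12,\frac23,\frac34,\dots$.

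**Additional model details.** As in [6], an adaptive adversary, Eve, controls arrivals and jamming, and she receives the same channel feedback as the nodes. Nodes have independent private coins. A slot is *active* if some node is present in it.

With a *$K$-clock*, nodes can read the slot index modulo $K$. The case $K=1$ is the model of [3, 6], and $K=\infty$ denotes a global clock. Our algorithms put no control information in messages. Our impossibility results use only oblivious adversaries. We write $\log$ for $\log_2$.

**Statement of results.** We add a third parameter to the $(f,g)$-throughput of [6].

**Definition 1.1.** For a given algorithm, let $\varphi(t,n,d)$ be the supremum of the probability that at least $t$ slots are active, over adversaries who inject at most $n$ nodes and jam at most $d$ slots in total. The algorithm achieves *$(f,g,E)$-throughput* if
$$\varphi\big(t,\;t/f(t),\;t/g(t)\big)\le e^{-E(t)}\qquad\text{for all sufficiently large }t.$$

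Call $F:[2,\infty)\to[1,\infty)$ *tame* if it is non-decreasing and $F(x^2)\le\beta F(x)$ for a constant $\beta$. Tame functions are at most polylogarithmic. In the next two theorems, the hidden constants depend only on $\beta$.

**Theorem 1.2 (Algorithmic Result, No Clock).** *There is an absolute constant $C_0$ with the following property. For every tame $f\ge C_0$, some algorithm without a clock satisfies*
$$\varphi(t,\;t/f(t),\;t/g)\le\exp\big(-\Omega(f(t)\log^2g)\big)$$
*for all sufficiently large $t$ and all $g\in[C_0,2t]$.*

**Theorem 1.3 (Impossibility Result, No Clock).** *Let $f$ and $\log g$ be tame. For every algorithm without a clock and every sufficiently large integer $x$, some $t\in[x,x^4]$ satisfies*
$$\varphi(t,\;t/f(t),\;t/g(t))\ge\exp\big(-O(f(t)\log^2g(t))\big).$$

The optimal exponent is thus $E=\Theta(f\log^2g)$. Setting $E=\log t$ gives the formula of [6].

The case $g=2t$ allows no jamming. There, the best failure probability at constant throughput is $t^{-\Theta(\log t)}$. This improves the polynomial bound of [3] and rules out an exponential one. At the other extreme, $n$ nodes and $d$ jammed slots cost only $O(n+d)$ active slots in expectation (Corollary 3.5), although [3] rules out such a bound with high probability.

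For a jamming rate $\delta\in(0,1)$, define
$$k(K,\delta)=\Big\lfloor\frac{K}{\lfloor\delta K\rfloor+1}\Big\rfloor\quad(K<\infty),\qquad k(\infty,\delta)=\lceil1/\delta\rceil-1 .$$
This is the largest number of disjoint sets of slots that the clock can identify, each of density greater than $\delta$. In the next two theorems, constants may depend on $K$ and $\delta$.

**Theorem 1.4 (Algorithmic Result, $K$-Clock).**

*(a) If $k=k(K,\delta)\ge2$, then for some constant $C$ an algorithm with a $K$-clock achieves $\big(C\log^2t,\ 1/\delta,\ \Omega(t^{1-1/k})\big)$-throughput.*

*(b) If $2\le K<\infty$, then for some constant $C$ an algorithm with a $K$-clock achieves $\big(C,\ C,\ \Omega(t^{1-1/K})\big)$-throughput.*

**Theorem 1.5 (Impossibility Result, $K$-Clock).** *Let $f$ be tame and $k=k(K,\delta)$. Assume that $\delta K$ is not an integer if $K<\infty$, and that $1/\delta$ is not an integer if $K=\infty$. Every algorithm with a $K$-clock satisfies, for infinitely many $t$,*
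$$\varphi(t,\;t/f(t),\;\delta t)\ge\exp\big(-O(f(t)^{1/k}\,t^{1-1/k}\log t)\big).$$

For example, take $f=C\log^2t$ and ignore polylogarithmic factors. With a global clock, the optimal exponent is $t^{1/2}$ for $\frac13<\delta<\frac12$, it is $t^{2/3}$ for $\frac14<\delta<\frac13$, and so on. A longer period need not help. At $\delta=0.3$, a 3-clock gives $t^{2/3}$ and matches a global clock, while a 4-clock gives only $t^{1/2}$.

*Remark.* We do not close the polylogarithmic gap between Theorems 1.4 and 1.5, or settle the excluded values of $\delta$. Part (b) reaches the top step of the staircase at constant throughput when the jamming rate is small. We do not know whether the entire staircase can be reached at constant throughput.

**Related work.** With collision detection, constant throughput survives a constant fraction of jamming [2, 5]. Without it, the closest results are [3, 6] and that of Jiang and Zheng [10], who obtain $O(n\log n+d)$ active slots with high probability. The last result holds against an adversary who also sees the nodes' past actions, and it bounds the number of transmissions per node. We make neither claim. All three papers state polynomial failure bounds.

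Cai et al. [4] study latency when a node hears only its own success. They separate global from local clocks and, for memoryless protocols, expected from high-probability guarantees. Clocks also matter under an adversarial scheduler [1].

We use several earlier ideas.

- Geometrically spaced sending rates are due to Chlebus, De Marco and Kowalski [7]. With $b$ channels and a known bound $n$ on the number of nodes, they obtain a first success in $O(n^{1/b}\ln(1/\epsilon))$ rounds with probability $1-\epsilon$. Theorem 1.4 instead serves all nodes, for unknown $n$ and under adversarial jamming.
- Staged backoff, and its analysis by McDiarmid's inequality, come from [3, 6].
- The busy signal comes from [2].
- The rate $(\log a)/a$, and a window that grows additively and shrinks on control successes, appear in [10].
- Lower bounds from randomly spread arrivals appear in [6, 8]. The attack that jams a prefix and then random slots is that of [6].

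**Paper outline.** Section 2 describes the algorithms and Section 3 analyzes them. Section 4 proves the impossibility results. The proof of Theorem 1.4(b) is in the appendix.

## 2 The Algorithms

**Algorithm framework.** Call a node *fresh* until it hears a success, and a *veteran* afterwards. All veterans know when the latest success occurred, so they share a clock that restarts at each success.

Our first algorithm treats the two groups separately. Fresh nodes try only to produce one success. Veterans run a constant-throughput protocol that regards fresh nodes as jammers, and they leave half of the slots free. This protocol is reliable enough that the overall failure probability is decided by the fresh nodes.

Veterans must also withstand misleading signals, because a fresh node's success sounds like any other. We arrange that each success does only a constant amount of amortized harm.

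**Achieving reliability.** A high sending rate is reliable when few nodes are present, but it blocks the channel when there are many. With a clock, nodes can run a *ladder* of $k$ rates in disjoint slots, spaced by factors of about $t^{1/k}$. Unless even the lowest rate is too high, some rung succeeds with probability about $t^{-1/k}$. Each rung must have more slots than Eve can jam, which explains the definition of $k(K,\delta)$.

### 2.1 Algorithm Description

**Algorithm 1** is used for Theorems 1.2 and 1.4(b). Put $Q=10K$, $\gamma=1/Q$, $M=3Q+3$ and $w_0=64^Q$.

Veterans divide time into *frames*. A frame ends after $2M$ slots or at a success, whichever comes first, and the next frame starts in the following slot. In order, a frame has:

- *test slots*, numbered $0,\dots,Q$;
- one *data slot*;
- *gate slots*, numbered $0,\dots,2Q$;
- $M$ *free slots*, in which no veteran sends.

A node goes through three phases and leaves as soon as it succeeds.

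**Phase 1 (fresh).** If $K=1$, let $h(x)=\lceil\min\{f(x)/C_0,\ x^{0.01}\}\rceil$. For $i\ge1$, *stage* $i$ consists of slots $2^i+1,\dots,2^{i+1}$ of the node's life. The node makes $h(2^i)$ independent uniform *picks* from stage $i$ and sends in the picked slots.

If $K\ge2$, then in its $a$-th complete clock period the node sends in slot $r\in\{1,\dots,K\}$ with probability $a^{-r/K}/2$.

In both cases, the node enters Phase 2 on hearing any success.

**Phase 2 (waiting).** In its $a$-th frame, the node sends in gate slot $j$ with probability $a^{-j\gamma}/2$. On hearing a success in a gate slot, it sets $w=w_0$ and enters Phase 3.

**Phase 3 (member).** The node sends in test slot $j$ with probability $\min\{1/2,\ 8w^{-j\gamma}\ln w\}$. It sends in the data slot with probability $1/w$, and in every gate slot with probability one. If the frame ends with a success in a test slot, it sets $w\leftarrow\max\{w_0,\,w-w^{2\gamma}\}$. After any other frame, it sets $w\leftarrow w+1$.

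Members always send in gate slots, so no old member remains after a gate success. Hence all members hold the same $w$.

**Algorithm 2** is used for Theorem 1.4(a). If $K=\infty$, read the clock modulo $k$, noting that $k(k,\delta)=k$. So assume that $K$ is finite, and let $q=\lfloor\delta K\rfloor+1$.

The first $qk$ slots of each clock period form $q$ consecutive *rounds* of $k$ slots. A node takes part in each round in whose first slot it is present. In its $a$-th round, it sends in the $k$ slots with probabilities $p_k(a),p_{k-1}(a),\dots,p_1(a)$, in this order, where
$$p_r(a)=\min\{1/2,\ c\,a^{-r/k}\ln(2a)\}.$$
The constant $c$ is fixed in Section 3.4.

## 3 Algorithm Analysis

We fix Eve's coins, number the nodes in order of arrival, and stop the execution after its $t$-th active slot. Let $n\ge1$ and $d$ be her budgets.

At any moment, Eve's *plan* is the sequence of injections and jams she will make if no further success occurs. Since she hears only successes, the past determines her plan, and she follows it up to and including the next success.

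Besides Chernoff bounds, we use two standard inequalities [9].

- *McDiarmid.* If $Y$ is a function of $N$ independent variables, each affecting it by at most $b$, then $\Pr[Y\le\mathbb EY-s]\le e^{-2s^2/(Nb^2)}$.
- *Azuma, in maximal form.* A supermartingale with $N$ increments in $[-b,b]$ ever rises $s$ above its start with probability at most $e^{-s^2/(2Nb^2)}$.

The *contention* of a slot is the sum $x$ of the sending probabilities in it. Suppose that nodes send independently with probabilities at most $1/2$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, a node with probability $p$ is the only sender with probability at least $p4^{-x}$. Therefore
$$\Pr[\text{exactly one sender}]\ge x4^{-x}.\tag{1}$$

**Lemma 3.1.** *Let $\theta\in(0,1]$. Suppose that $r$ such slots, listed in some order, have contentions satisfying $x_1\ge\theta/2$, $x_{i+1}\ge\theta x_i$ and $x_r\le\max\{1,\log_4(1/\theta)\}$. Then one of them has exactly one sender with probability at least $\theta/8$.*

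*Proof.* If some $x_i$ is at most $1$, the first such lies in $[\theta/2,1]$. Otherwise $1<x_r\le\log_4(1/\theta)$. Apply (1) in either case. ∎

### 3.1 Analysis of the Veterans

Let $Z$ be the number of slots that are jammed or in which a fresh node sends.

**Lemma 3.2.** *There is a constant $C_1\ge1$, depending only on $Q$, such that in Algorithm 1 veterans are present in at most $C_1(n+Z)+t/8$ slots, except with probability $\exp(-\Omega(t^{1-4\gamma}))$.*

*Proof.* Fix all coins used in Phase 1, and consider only frames with a veteran. Such a frame is *good* if:

1. in the absence of successes, none of its $2M$ slots would be jammed or used by a fresh node; and
2. the sum of $a^{-2}/2$ over the waiting nodes is at most $1$.

Both conditions are determined when the frame starts. A completed frame that violates the first contains a success or a slot counted by $Z$. At most $n$ frames violate the second, because $\sum_a a^{-2}/2<1$. So at most $Z+2n$ completed frames are bad.

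Let $m$ be the number of members, and put $w=w_0$ if $m=0$. Let $A$ be the largest counter $a$ of a waiting node, with $A=1$ if there is none. Let $N_1$ be $n$ minus the number of nodes that have entered Phase 3, and let $N_2$ be $n$ minus the number of successes. Define
$$\Phi=8(m-w)^++\frac{w+A}{4}+8N_1+16w_0N_2 .$$
Then $\Phi\ge0$, its initial value is $O(n)$, and it does not increase outside the frames considered.

During a frame, $(w+A)/4$ rises by at most $1/2$. When nodes become members, the fall in $8N_1$ covers the rise in $8(m-w)^+$. The only other possible increase comes from a test success, which raises $8(m-w)^+$ by at most $8w^{2\gamma}$. Since $w^{2\gamma}\le w/2$, this increase requires $m\ge w/2$.

When $m\ge w/2$, the members create contention $x\ge4\ln w$ in each test slot. A success there, by any node, requires that at most one member sends. This has probability at most $(1+2x)e^{-x}$. A test success thus has probability at most $(Q+1)(1+8\ln w)w^{-4}\le w^{-3}$.

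In every frame, these increases therefore have total expectation at most $1$. We now find, in every good frame, a decrease of expectation at least $2$.

*Case 1: $m\ge w+1$.* No gate success is possible. With probability at least $1/2$ there is no test success, and then $8(m-w)^+$ falls by at least $8$.

*Case 2: $w/(2w_0)\le m<w+1$.* The data slot, if reached, has exactly one sender with probability $\frac mw(1-\frac1w)^{m-1}\ge\frac1{8w_0}$. So with at least this probability the frame has a success, and the last term of $\Phi$ falls by $16w_0$.

*Case 3: $1\le m<w/(2w_0)$.* Test slot $0$ has contention at least $1/2$. Test slot $Q$ has contention at most $4\ln w/w_0\le\gamma\log_4w$. Lemma 3.1 with $\theta=w^{-\gamma}$ gives a test success with probability at least $w^{-\gamma}/8$. As $w>2w_0$, this lowers $w/4$ by at least $w^{2\gamma}/4$. The expected decrease is at least $w^\gamma/32\ge2$.

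*Case 4: $m=0$.* Lemma 3.1 with $\theta=A^{-\gamma}$ gives a gate success with probability at least $A^{-\gamma}/8$. If $A\le w_0$, we count the decrease of $16w_0$ in the last term. If $A>w_0$, the success resets $A$ to $1$, and we count $A^{2\gamma}/4$ of the decrease in $A/4$. Either choice has expectation at least $2$.

Subtract the counted decrease from the stated bounds on the increases. This gives an upper bound on the change in $\Phi$ that has absolute value $O(t^{2\gamma})$. Its conditional mean is at most $-1$ in good frames and at most $1$ in bad frames.

There are at most $t$ frames. By Azuma's inequality, except with probability $\exp(-\Omega(t^{1-4\gamma}))$, the completed frames satisfy
$$0\le O(n)+\#\text{bad}-\#\text{good}+\frac t{16M}.$$
At most one frame is incomplete, and each has at most $2M$ slots. The lemma follows. ∎

### 3.2 Analysis of the Fresh Nodes

A *spell* begins when a node arrives and no earlier fresh node is present. It ends at the next success, or when we stop the execution. There are at most $n$ spells, and their lengths sum to at most $t$.

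The set of veterans does not change during a spell. If it is empty, the spell is *bare*. Every active slot has a veteran or lies in a bare spell.

In this subsection and the next, $K=1$. Put $\varepsilon=1/(100C_1)$ and $G=\varepsilon g$. We choose a constant $L_0$ large in terms of $\varepsilon$, and then $C_0$ large in terms of both. These choices do not depend on $f$, because $1\le h(x)\le2x^{0.01}$.

Condition on the history before a spell, and number its slots from $1$. Eve's plan classifies each integer $L\le t$ as follows.

- $L$ is *heavy* if $L<L_0$, or if the first $L$ slots of the plan contain more than $\varepsilon L/(200h(t))$ arrivals or more than $L/G$ jams.
- $L$ is *crowded* if it is not heavy and the first $(1-\varepsilon)L$ slots contain at least $L^{0.9}$ arrivals.
- $L$ is *sparse* otherwise.

A spell takes the type of its length.

**Lemma 3.3.** *If $L$ is crowded, the spell has length $L$ with probability at most $e^{-\sqrt L}$.*

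*Proof.* Follow the plan as though no success occurs. Among the slots $s$ with $(1-\varepsilon)L+2<s<L$, at least $\varepsilon L/2-O(1)$ are left free by the veterans. At most $L/G\le\varepsilon L/8$ are jammed. So at least $\varepsilon L/4$ are free and unjammed.

Let $x_s$ be the expected number of picks in such a slot. Each of the $L^{0.9}$ early nodes contributes at least $1/L$, so $x_s\ge L^{-0.1}$. At most $\varepsilon L\log L/200$ picks can fall in the first $L$ slots. Hence $x_s>(\log L)/20$ for at most $\varepsilon L/10$ slots.

This leaves at least $\varepsilon L/7$ slots. By (1), applied to picks, each receives exactly one pick with probability at least $L^{-0.2}$. Let $Y$ count those that do. Then $\mathbb EY\ge\varepsilon L^{0.8}/7$, and moving one pick changes $Y$ by at most $2$. McDiarmid's inequality gives
$$\Pr[Y=0]\le\exp\big(-\Omega(L^{0.6}/\log L)\big)\le e^{-\sqrt L}.$$
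If $Y>0$, the spell ends before slot $L$. ∎

Call a power of two $\ell\ge L_0/4$ *easy* if the first $\ell$ slots of the plan contain at most $(4\ell)^{0.9}$ arrivals and at most $4\ell/G$ jams. If $L$ is sparse, the power of two in $(L/4,L/2]$ is easy.

Eve can make many attempts to produce a long sparse spell, so a union bound over spells would lose too much. The next lemma lets us charge each attempt to the time it consumes.

**Lemma 3.4.** *Let $L$ be the length of a bare spell, let $\ell$ be easy, and let $y\ge1$ be an integer with $4^y\le\min\{G/8,\ \ell^{0.05}\}$. Then*
$$\Pr[L>\ell]\le2^{-y^2h(\sqrt\ell)}\,\Pr[L>\ell/2^y].$$

*Proof.* Let $u$ be a node that arrives in slot $1$. The interval $(\ell/2^y,\ell]$ consists of $y$ stages of $u$, each of length at least $\ell/2^y\ge\sqrt\ell$. In these stages $u$ makes at least $y\,h(\sqrt\ell)$ picks. Fix all other picks, which determines whether $L>\ell/2^y$.

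The number of slots in $[1,\ell]$ that are jammed or picked by another node is at most
$$4\ell/G+(4\ell)^{0.9}\cdot2\ell^{0.01}\log\ell\;\le\;4\ell/G+\ell^{0.95}/2\;\le\;\ell/4^y .$$
For $L>\ell$, every remaining pick of $u$ must land in such a slot. Each does so independently with probability at most $2^{-y}$. ∎

### 3.3 Proof of the Algorithmic Result without a Clock

*Proof of Theorem 1.2.* Here $n=t/f(t)$ and $d=t/g$, and both are at most $t/C_0$. We bound each kind of active slot.

*Heavy spells.* Since $h(t)\le2f(t)/C_0$, their total length is at most
$$L_0n+200h(t)n/\varepsilon+Gd\le2\varepsilon t.$$

*Crowded spells.* By Lemma 3.3, one of length above $t^{0.1}$ occurs with probability at most $t^2e^{-t^{0.05}}$. Each spell contributes at most $t^{0.1}$ to the total length of the other crowded spells, with conditional mean at most $\sum_{L\ge L_0}Le^{-\sqrt L}\le1$. By Azuma's inequality, crowded spells have total length at most $\varepsilon t$, except with probability $\exp(-t^{\Omega(1)})$.

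*Slots with veterans.* In a sparse spell of length $L$, fresh nodes send in at most $\varepsilon L+1+L^{0.9}h(L)\log L\le2\varepsilon L$ slots. Together with the previous two bounds, this gives $Z\le d+5\varepsilon t\le6\varepsilon t$. By Lemma 3.2, veterans are present in at most $t/4$ slots, except with probability $\exp(-t^{\Omega(1)})$.

*Bare sparse spells.* For a bare spell of length $L$, put
$$X=\sum_{\text{easy }\ell\le t^{0.1}}\ell\cdot\mathbf 1[L>\ell],\qquad X'=\sum_{\text{easy }\ell>t^{0.1}}\ell\cdot\mathbf 1[L>\ell].$$
If the spell is sparse, then $L\le4(X+X')$. We will use the fact that the powers of two below $2^yL$ sum to at most $2^{y+1}L$.

For $X$, apply Lemma 3.4 with a constant $y$ such that $2^{-y^2+y+1}\le\varepsilon$. Conditioned on the history,
$$\mathbb EX\le\varepsilon\,\mathbb E\min\{L,t^{0.1}\}.$$
Apply Azuma's inequality to the variables $X-\varepsilon\min\{L,t^{0.1}\}$, which have absolute value at most $2t^{0.1}$. The sum of $X$ over all bare spells is then at most $2\varepsilon t$, except with probability $\exp(-\Omega(t^{0.8}))$.

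For $X'$, take $y=\lfloor\log_4\min\{G/8,\ t^{0.005}\}\rfloor$ and $h'=h(t^{0.05})$. Since $C_0\le g\le2t$ and $t$ is large, we have $y\ge4$ and $y=\Omega(\log g)$. Tameness gives $h'=\Omega(f(t))$. By Lemma 3.4,
$$\mathbb EX'\le2^{-y^2h'+y+1}\,\mathbb EL .$$
The lengths of all spells sum to at most $t$. So by Markov's inequality, the sum of $X'$ exceeds $t/16$ with probability at most
$$2^{-y^2h'+y+5}\le2^{-y^2h'/3}=\exp\big(-\Omega(f(t)\log^2g)\big).\tag{2}$$

If none of the exceptional events occurs, the number of active slots is at most
$$3\varepsilon t+t/4+4(2\varepsilon t+t/16)<t .$$
Since $f(t)\log^2g$ is at most polylogarithmic in $t$, the term (2) dominates the other error probabilities. ∎

**Corollary 3.5.** *Some algorithm without a clock has $O(n+d)$ active slots in expectation against every adversary who injects at most $n\ge1$ nodes and jams at most $d$ slots.*

*Proof.* Take $f\equiv C_0$. For large $t\ge C_0(n+d)$, apply Theorem 1.2 with $g=t/(n+d)$. The probability of at least $t$ active slots is at most $\exp(-\Omega(\log^2(t/(n+d))))$. Summing over $t$ gives $O(n+d)$. ∎

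### 3.4 Proof of the Algorithmic Result with a Clock

The lowest rate of Algorithm 2 removes all but about $t^{1-1/k}$ nodes on time. The ladder then prevents these few nodes from occupying the channel for long.

*Proof of Theorem 1.4(a).* Define $\eta>0$ by $q/K=\delta+5\eta$. Put $\xi=\eta/5$ and $c=4(2k+1)/\xi$. Here $n=t/(C\log^2t)$.

Consider the rounds whose first slot is among the first $t$ active slots, and let the last of them finish. There are at most $t$ such rounds. A round is *good* if, at its start, Eve plans no jam in it and its first slot has contention at most $1$.

At most $\delta t+n$ rounds have a planned jam, since each contains a jam or a success. At most $n\sum_{a\le t}p_k(a)\le2cn\ln^2t$ rounds have too much contention. For large $C$, this is at most $\eta t$.

If there are $t$ active slots, they form at most $n$ intervals, and so they contain at least $qt/K-qn$ first slots of rounds. For large $t$, at least $3\eta t$ of these rounds are good. It therefore suffices to show that at most $2\eta t$ rounds are good, except with probability $\exp(-\Omega(t^{1-1/k}))$.

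*Step 1: few nodes are unlucky.* Let $B_0\ge2$ be a power of two with $p_k(B_0)<1/2$, and let $B$ range over the powers of two in $[B_0,2t]$. A node becomes *$B$-unlucky* once it has survived at least $\xi B$ good rounds among its first $B$ rounds.

Fix a set $S$ of node numbers. Call a node of $S$ *pending* in a round if this is one of its first $B$ rounds and it is not yet $B$-unlucky. The function $p_k$ is non-increasing on the positive integers, and successes of different nodes in one slot are disjoint events. So in a good round with $v$ pending nodes, none of them succeeds with probability at most
$$1-v\,p_k(B)/4\le e^{-v\,p_k(B)/4}.$$

Let $V$ be the running sum of $v$ over good rounds. It follows that
$$e^{Vp_k(B)/4}\cdot\mathbf 1[\text{no pending node has succeeded}]$$
is a supermartingale. If all of $S$ becomes $B$-unlucky, then no pending node succeeds and $V\ge|S|\xi B$. This has probability at most $e^{-|S|\xi Bp_k(B)/4}\le B^{-(2k+1)|S|}$.

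Put $y=\eta t^{1-1/k}/(100k)$ and $z=\lceil3nB^{-2k}+y/\log B\rceil$. The probability that $z$ nodes become $B$-unlucky is at most
$$(en/z)^zB^{-(2k+1)z}\le B^{-z}\le2^{-y}.$$
Hence, except with probability $(1+\log t)2^{-y}$, every $B$ satisfies
$$\#\{B\text{-unlucky nodes}\}\le3nB^{-2k}+y/\log B.\tag{3}$$

Call $B$ *large* if $B>t^{1/(2k)}$, and *small* otherwise. A node is *overdue* once it is $B$-unlucky for some large $B$. By (3), at most $6n/t+3ky<\eta t^{1-1/k}/16$ nodes become overdue.

*Step 2: good rounds in which every participant is overdue.* Whether a round is of this kind is determined at its start. By Lemma 3.1 with $\theta=t^{-1/k}$, it has a success with probability at least $t^{-1/k}/8$. Each such success removes an overdue node.

By a Chernoff bound, the probability that $\eta t$ such rounds occur and give fewer than $\eta t^{1-1/k}/16$ successes is $\exp(-\Omega(t^{1-1/k}))$. Outside this event, (3) implies that there are fewer than $\eta t$ such rounds.

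*Step 3: the other good rounds.* Let $I_u$ be the interval of rounds that node $u$ begins while not overdue. These intervals cover all the remaining good rounds. Let $B$ be the least power of two with $B\ge\max\{|I_u|,B_0\}$.

Suppose that $I_u$ contains more than $\xi B+1$ good rounds. Then $u$ was $B$-unlucky before the last round of $I_u$, so $B$ is small. By (3), all such intervals have total length at most
$$\sum_{B\text{ small}}B\,(3nB^{-2k}+y)\le6n+2t^{1/(2k)}y=o(t).$$

Every other $I_u$ contains at most $2\xi|I_u|+B_0+1$ good rounds. Take a minimal subfamily of these intervals with the same union. No round lies in three of its intervals, so their lengths sum to at most $2t$. They therefore cover at most $4\xi t+O(n)$ good rounds.

Step 3 thus accounts for at most $4\xi t+o(t)\le\eta t$ good rounds, for a total of at most $2\eta t$. Since $k\ge2$, the error probabilities sum to $\exp(-\Omega(t^{1-1/k}))$. ∎

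## 4 Impossibility Results

A node's *silent schedule* is the random set of slots in which it sends if it never hears a success. For fixed arrival times, these schedules are independent. An execution follows them until its first success.

A *singleton* is a slot that lies in exactly one silent schedule. If Eve jams all singletons, no success occurs. She cannot see them, but she can guess. A uniformly random set of $\tau$ slots in $[1,T]$ contains any given set of at most $y\le\tau/2$ of those slots with probability at least
$$\big(\tau/(2T)\big)^y.\tag{4}$$

Some of our adversaries inject independent Poisson numbers of nodes. The number of silent schedules containing a given slot is then Poisson. If its mean is $\nu$, the slot is a singleton with probability $\nu e^{-\nu}$. These adversaries draw all arrivals in advance and inject nothing if the total exceeds their budget.

**Without a clock.** Nodes that send often can be made to block each other. Nodes that send rarely have schedules that can be guessed, or that coincide by chance. Cases 1 and 3 below are quantitative forms of the arguments in [6].

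*Proof of Theorem 1.3.* Let $T=x^4$, $F=f(T)$ and $G=g(T)$. By tameness, $f$ and $\log g$ vary by a factor of at most $\beta^2$ on $[x,T]$. It suffices to find $t$ in this interval with failure probability at least $\exp(-O(F\log^2G))$.

Let $\lambda(s)$ be the expected size of a node's silent schedule within its first $s$ slots. We may assume that there is a least age $a_0$ at which a node sends with probability $p_0>0$, since otherwise no node ever succeeds.

*Case 1: $\lambda(x^2)\ge60F\ln T$.* Take $t=T$. In each of the first $T$ slots, Eve injects a Poisson number of nodes with mean $1/(20F)$. In each of the first $x^2$ slots, she adds a Poisson number with mean $3\ln T/p_0$.

Nobody sends before slot $a_0$. Every slot in $[a_0,x^2]$ has $\nu\ge3\ln T$ because of the added nodes. Every slot $s\in(x^2,T]$ has $\nu\ge\lambda(s)/(20F)\ge3\ln T$. So with probability $1-o(1)$, slot $1$ has an arrival and $[1,T]$ has no singleton.

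For large $x$, the expected number of nodes is at most $T/(10F)$. The budget is therefore exceeded with probability at most $1/10$, and the algorithm fails with probability at least $1/2$.

In the remaining cases, $\lambda(x^2)<60F\ln T$.

*Case 2: $G\ge\sqrt x$.* Take $t=x^2$. Eve injects two nodes in slot $1$ and jams nothing. With probability at least $1/2$, a node's schedule in $[1,t]$ has size at most $2\lambda(t)$. There are at most $(t+1)^{2\lambda(t)}$ such sets. By the Cauchy–Schwarz inequality, the two schedules coincide on $[1,t]$ with probability at least
$$\tfrac14(t+1)^{-2\lambda(t)}\ge\exp(-O(F\log^2x))\ge\exp(-O(F\log^2G)).$$
In that event there is no singleton in $[1,t]$.

*Case 3: $G<\sqrt x$.* Let $b=\lceil2G\rceil\le x$, and let $t_i=xb^i$ for $0\le i\le\lfloor\log_bx\rfloor$. Every $t_i$ is at most $x^2$, so some $i\ge1$ has
$$\lambda(t_i)-\lambda(t_{i-1})\le\frac{\lambda(x^2)}{\lfloor\log_bx\rfloor}=O(F\log b).$$

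Take $t=t_i$ and $\tau=t_{i-1}$. Eve injects one node in slot $1$. She jams $[1,\tau]$ and a random set of $\tau$ slots in $[1,t]$, using at most $2\tau\le t/g(t)$ jams.

With probability at least $1/2$, the node's schedule has at most $y=O(F\log b)$ slots in $(\tau,t]$. For large $x$ we have $y\le\tau/2$. By (4), the algorithm fails with probability at least $\frac12(2b)^{-y}=\exp(-O(F\log^2G))$. ∎

**With a clock.** We choose $k+1$ arrival rates so far apart that no slot is useful for two of them. Eve can afford to jam all the useful slots of one rate, and she guesses the few singletons that remain.

*Proof of Theorem 1.5.* Let $\delta'=\lfloor\delta K\rfloor/K$ if $K<\infty$, and $\delta'=1/(k+1)$ if $K=\infty$. The assumption on $\delta$ gives $\delta'<\delta$.

Fix an integer $b\ge2$, divisible by $K$ if $K<\infty$, such that $\delta'b+2\le\delta(b-1)$. For a large integer $i$, let
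$$\tau=b^i,\qquad T=b\tau,\qquad t=T-\tau .$$
Define
$$\Lambda(s)=\sum_{s'=1}^{s}\Pr[\text{the silent schedule of a node injected in slot }s'\text{ contains }s].$$
If every slot receives a Poisson number of nodes with mean $\rho$, then slot $s$ has $\nu=\rho\Lambda(s)$.

We first find, for infinitely many $i$, a function $\Lambda^*$ with
$$\Lambda(s)\le\Lambda^*(s)\le D\,(1+\Lambda(s))\qquad(\tau<s\le T).\tag{5}$$
Here $D$ is a constant, and for finite $K$ we require $\Lambda^*(s)$ to depend only on $s\bmod K$. For $K=\infty$, take $\Lambda^*=\Lambda$ and $D=1$.

For finite $K$, consider a node whose $a$-th slot has residue $r$. Let $\pi_r(a)$ be the probability that its silent schedule contains that slot. This is well defined, because $r$ and $a$ determine all its clock readings. Put $\lambda_r(x)=\sum_{a\le x}\pi_r(a)$, so that $\Lambda(s)=\lambda_{s\bmod K}(s)$.

The product $P(x)=\prod_r(1+\lambda_r(x))$ lies in $[1,(1+x)^K]$. Hence, with $D=b^{2K}$, we have $P(b^{i+1})\le DP(b^i)$ for infinitely many $i$. Each factor is non-decreasing, so for these $i$ every $r$ satisfies $1+\lambda_r(T)\le D(1+\lambda_r(\tau))$. Then $\Lambda^*(s)=\lambda_{s\bmod K}(T)$ satisfies (5).

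Now put $R=(\tau/(60f(t)))^{1/k}$, which lies in $(1,t]$ for large $i$. For $0\le j\le k$, define
$$\rho_j=\frac{3R^j}{\tau},\qquad J_j=\Big\{s\in(\tau,T]:\ \frac{2D\ln t}{R}<\rho_j\Lambda^*(s)\le2D\ln t\Big\}.$$
Note that $3/\tau\le\rho_j\le1/(20f(t))$.

The $k+1$ sets $J_j$ are disjoint, and one of them has at most $\delta't$ slots. For $K=\infty$ this is immediate. For finite $K$, each $J_j$ is a union of residue classes within $(\tau,T]$, each of size $t/K$. Since $(k+1)(\lfloor\delta K\rfloor+1)>K$, some $J_j$ has at most $\lfloor\delta K\rfloor$ classes.

Fix such a $j$. Eve injects a Poisson number of nodes with mean $\rho_j$ in each slot of $[1,T]$. She jams $[1,\tau]$, the set $J_j$, and a random set of $\tau$ slots in $[1,T]$. This uses at most $2\tau+\delta'T\le\delta t$ jams.

Consider $s\in(\tau,T]\setminus J_j$. By (5), either $\rho_j\Lambda(s)\le2D\ln t/R$ or $\rho_j\Lambda(s)\ge2\ln t-1\ge\ln t$. In both cases, $s$ is a singleton with probability at most $2D\ln t/R$. The expected number of these singletons is therefore at most
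$$\mu=\frac{2Dt\ln t}{R}=O\big(f(t)^{1/k}\,t^{1-1/k}\log t\big).$$

Each of the following three events has probability at least $0.9$:

- there are at most $10\mu$ such singletons, by Markov's inequality;
- at most $t/f(t)$ nodes are drawn, by Markov's inequality and $T\le2t$;
- some node arrives in $[1,\tau]$, since $\rho_j\tau\ge3$.

All three hold with probability at least $0.7$. As $f$ is tame, $10\mu\le\tau/2$ for large $i$. By (4), the random set then covers all these singletons with probability at least $(2b)^{-10\mu}$.

In that event no success occurs in $[1,T]$, and all $t$ slots of $(\tau,T]$ are active. The failure probability is at least $0.7\,(2b)^{-10\mu}=\exp(-O(\mu))$. ∎

## Appendix

*Proof of Theorem 1.4(b).* Run Algorithm 1 with $n=d=t/C$. Let $\alpha=1-1/K$, $\varepsilon=1/(100C_1)$ and $\kappa=1/(20KM)$. Choose $L_0$ large in terms of $K$, and then choose $C$ large.

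Condition on the history before a spell. Call $L$ *light* if $L\ge L_0$ and the first $L$ slots of Eve's plan contain at most $\kappa L$ arrivals and at most $\kappa L$ jams. Spells whose length is not light have total length at most $L_0n+(n+d)/\kappa\le\varepsilon t$.

Let $L$ be light, and follow the plan as though no success occurs. Since $M\ge2K$, the free part of each frame contains a complete clock period. So the first $L-1$ slots contain at least $L/(3M)$ complete periods that the veterans leave free. At most $\kappa L$ of them contain a jam.

The contentions created by fresh nodes in the last slots of these periods sum to at most $\kappa L\ln L$. Hence at most $2K\kappa L$ of these contentions exceed $(\ln L)/(2K)$. After discarding these periods and the jammed ones, at least $L/(6M)$ remain.

Lemma 3.1 with $\theta=L^{-1/K}$ applies to each remaining period, and the periods use independent coins. Therefore
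$$\Pr[\text{the spell has length }L]\le\exp\big(-L^\alpha/(48M)\big).$$

Let $X$ be the length of the spell if that length is light, and $0$ otherwise. Put $\sigma=t^{\alpha-1}/(96M)$. Since $X\le t$, we have $\sigma X\le X^\alpha/(96M)$. Conditioned on the history,
$$\mathbb Ee^{\sigma X}\le1+\sigma\,\mathbb E[Xe^{\sigma X}]\le1+\sigma\sum_{L\ge1}Le^{-L^\alpha/(96M)}\le e^{O(\sigma)}.$$
There are at most $n$ spells. By Markov's inequality, the sum of $X$ exceeds $\varepsilon t$ with probability at most $\exp(\sigma(O(n)-\varepsilon t))=\exp(-\Omega(t^\alpha))$.

Otherwise all spells together occupy at most $2\varepsilon t$ slots, and $n+Z\le4\varepsilon t$. Since $1-4\gamma>\alpha$, the bound of Lemma 3.2 also fails with probability at most $\exp(-\Omega(t^\alpha))$. When it holds, the number of active slots is at most $2\varepsilon t+4\varepsilon C_1t+t/8<t$. ∎
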